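\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\shc}{shc}
\DeclareMathOperator{\sinc}{sinc}

\title{The optimal length of a Sparse Bessel Decomposition in $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many dilated Bessel functions $J_0(\lambda r)$ are needed to approximate the Laplace kernel $\log r$ with accuracy $\varepsilon$, uniformly on $[a,1]$. Such an approximation is the first step of Averseng's fast convolution algorithm, which uses $O(\abs{\log\varepsilon}/a)$ terms. We prove that, for all sufficiently small $a$ and $\varepsilon$, the minimal number of terms is of order
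\[\frac{1+\abs{\log(a/\varepsilon)}}{\max(a,\varepsilon)}.\]
At fixed accuracy it therefore grows like $\log(1/a)$ instead of $1/a$. When $a$ and $\varepsilon/a$ both tend to $0$, it is asymptotic to $\log(a/\varepsilon)/(2\pi a)$. The lower bounds allow arbitrary complex weights and frequencies, while the optimal order is reached with negative weights and a subset of the roots of $J_0$. The same order suffices for the Helmholtz kernel, in absolute error, uniformly in the wavenumber. These results concern the length of the decomposition, not the running time of the convolution.
\end{abstract}

\section*{Introduction}

Iterative solvers for boundary integral equations in the plane spend most of their time on sums of the form
\begin{equation}\label{conv}
q_j=\sum_{l=1}^{N_z}G(\abs{\bs z_j-\bs z_l})f_l,\qquad 1\le j\le N_z,
\end{equation}
where $G$ is a singular kernel and the points $\bs z_j$ form a set of diameter at most $1$. One way to accelerate \eqref{conv} is to treat directly the pairs of points closer than some threshold $a$, and to handle the others in Fourier space \cite{PSN,AA}. In the method of Averseng \cite{Av}, which adapts the three-dimensional algorithm of Alouges and Aussal \cite{AA}, the kernel is first replaced on $[a,1]$ by a \emph{Bessel sum of length $P$},
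\begin{equation}\label{sum}
S(r)=\sum_{p=1}^{P}\alpha_pJ_0(\lambda_pr).
\end{equation}
The spectrum of each term is a circle, which is then discretized by the trapezoidal rule.

In the Sparse Bessel Decomposition (SBD) of \cite{Av}, the frequencies $\lambda_p$ are the first $P$ roots of $J_0$ and the weights solve a least squares problem. For $G(r)=\log r$, the uniform error is below $\varepsilon$ with
\begin{equation}\label{old}
P=O\left(\frac{\abs{\log\varepsilon}}{a}\right)
\end{equation}
terms \cite[Theorem 5]{Av}. For the Helmholtz kernel with wavenumber $k$, fast convergence is observed once $P$ exceeds $k$. Since the least squares weights involve no choice of a regularization of $G$ on $[0,a]$, it is suggested in \cite[Remark 2]{Av} that nothing sparser should be expected. That argument takes the frequencies as given. Here we find how short \eqref{sum} can be when they are free.

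Let $G_0(r)=\log r$, and $G_k(r)=\frac{\pi}{2}Y_0(kr)$ for $k>0$. We denote by $P_k(a,\varepsilon)$ the smallest length of a sum \eqref{sum}, with arbitrary $\alpha_p,\lambda_p\in\CC$, such that
\begin{equation}\label{accuracy}
\abs{G_k(r)-S(r)}\le\varepsilon\quad\text{for all }r\in[a,1].
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let
\[\Phi(a,\varepsilon)=\frac{1+\abs{\log(a/\varepsilon)}}{\max(a,\varepsilon)}.\]
There are absolute constants $c_0,c,C>0$ such that, for all $a,\varepsilon\in(0,c_0]$:
\begin{itemize}
\item[(i)] The optimal length for the Laplace kernel satisfies
\[c\,\Phi(a,\varepsilon)\le P_0(a,\varepsilon)\le C\,\Phi(a,\varepsilon).\]
The upper bound is achieved by a sum with negative weights whose frequencies are roots of $J_0$.
\item[(ii)] If $\ell=\log(a/\varepsilon)\ge1$, then
\[\abs{\frac{2\pi a}{\ell}\,P_0(a,\varepsilon)-1}\le C\left(a+\ell^{-1/2}\right).\]
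\item[(iii)] The optimal lengths for the Helmholtz kernels satisfy
\[c\,\Phi(a,\varepsilon)\le\sup_{k>0}P_k(a,\varepsilon)\le C\,\Phi(a,\varepsilon).\]
\end{itemize}
\end{theorem}

There is thus a transition at $\varepsilon=a$. If $\varepsilon\le a^{1+\delta}$ for a fixed $\delta>0$, no choice of weights and frequencies improves \eqref{old} by more than a constant factor. If $\varepsilon$ is fixed and $a\to0$, as happens when $N_z$ grows at a given tolerance, the dependence on $a$ improves exponentially, from $1/a$ to $\log(1/a)$, and no further.

Several earlier results are related to this one. Splittings based on prolate spheroidal functions \cite{LLBGJ,BTK} bring the \emph{largest} frequency down to about $\abs{\log\varepsilon}/a$, but they use a full grid below it. Power kernels have approximations of polylogarithmic length by sums of Gaussians \cite{BM}, but the spectrum of a Gaussian fills the plane. Random sampling of the spectrum, as in Maurey's argument \cite{Pi} or in random Fourier features \cite{RR}, leads to lengths of order $\varepsilon^{-2}$ times a power of $\log(1/(a\varepsilon))$. We know of no earlier lower bound for \eqref{sum} with free frequencies. Our construction borrows its main tool, repeated partial coloring, from the work of Matou\v sek \cite{Ma} and Siegel \cite{Si} on zonotopes. Our lower bounds start from Kronecker's classical observation that a short exponential sum defines an operator of small rank (see \cite{AC}).

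Section \ref{sec:summary} outlines the argument. In Section \ref{sec:series} we expand the kernels exactly in windowed Bessel series, and in Section \ref{sec:thin} we show how to remove terms from a Bessel sum. The two are combined in Section \ref{sec:upper}. The lower bounds are proved in Section \ref{sec:lower}. In Section \ref{sec:final} we deduce Theorem \ref{main} and discuss its consequences.

\section{Summary of the method}\label{sec:summary}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\paragraph{Construction.} Formally, $-\log r=\int_0^\infty J_0(\lambda r)\,d\lambda/\lambda$ up to a constant, so all octaves $[D,2D]$ carry the same weight. We show that an octave can be replaced by $O(m)$ terms with an error $O(1/m)$, and that this error decays on both sides of $r=m/D$. The errors of different octaves therefore do not accumulate, and $m=1/\varepsilon$ suffices however many octaves there are. Frequencies beyond $1/a$ are damped by a window which leaves the kernel unchanged on $[a,1]$.

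\paragraph{Lower bounds.} On radial functions, convolution by a Bessel sum of length $P$ has rank at most $P$. The difficulty is that \eqref{accuracy} gives no information on $[0,a]$, where $S$ may be arbitrarily large. For $\varepsilon\gg a$, we use two interlaced families of test functions which never see this region. For $\varepsilon\ll a$, we keep the unknown part, and use the fact that its Fourier transform is an entire function of exponential type $a$.

\paragraph{Notation.} The letters $c$ and $C$ denote positive absolute constants which may change from line to line. A function of $r$ is identified with the corresponding radial function on $\R^2$. For such functions, the Fourier transform and Plancherel's identity read
\[\hat\varphi(\lambda)=\int_{\R^2}\varphi(\bs x)e^{-i\lambda x_1}d\bs x=\int_{\R^2}\varphi(\bs x)J_0(\lambda\abs{\bs x})\,d\bs x,\qquad\norm{\varphi}_2^2=\frac1{2\pi}\int_0^\infty\abs{\hat\varphi(\lambda)}^2\lambda\,d\lambda.\]
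Since $J_0(\lambda\abs{\bs x})$ is the average of $e^{i\lambda\bs x\cdot\bs\xi}$ over $\abs{\bs\xi}=1$, every radial integrable $\varphi$ with compact support satisfies
\begin{equation}\label{rankone}
J_0(\lambda\abs{\cdot})*\varphi=\hat\varphi(\lambda)\,J_0(\lambda\abs{\cdot}),\qquad\lambda\in\CC.
\end{equation}
The facts on Bessel functions that we use are classical \cite{Wa}. In particular, $\abs{J_0(t)}\le\min(1,t^{-1/2})$ for $t>0$, and the positive roots $\rho_p$ of $J_0$ satisfy
\begin{equation}\label{roots}
\pi(p-\tfrac14)\le\rho_p\le\pi(p-\tfrac18),\qquad\beta_p:=\frac{2}{\rho_p^2J_1(\rho_p)^2}\le\frac{C}{\rho_p}.
\end{equation}
It follows that
\begin{equation}\label{octave}
\sum_{D\le\rho_p<2D}\beta_p\le C\quad\text{for all }D>0.
\end{equation}

\section{Windowed series of Bessel functions}\label{sec:series}

\subsection{An exact expansion}

The next identity is a windowed form of the Kneser--Sommerfeld expansion (see \cite[Chapter XV]{Wa}), and is proved by the classical residue argument.

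\begin{proposition}\label{series}
Let $k\ge0$ and $R>a>0$, with $J_0(kR)\ne0$, and put $\lambda_p=\rho_p/R$. Let $w$ be an even entire function such that $w(k)=1$ and $w(z)e^{-a\abs{\im z}}$ is bounded. Then, for $a\le r\le 2R-a$,
\begin{equation}\label{expansion}
G_k(r)=\frac{G_k(R)}{J_0(kR)}J_0(kr)-\sum_{p\ge1}c_pJ_0(\lambda_pr),\qquad c_p=\frac{\beta_p\lambda_p^2}{\lambda_p^2-k^2}\,w(\lambda_p).
\end{equation}
\end{proposition}

\begin{proof}
Fix $r$ and let
\[X(z)=\frac\pi2\big(J_0(zr)Y_0(zR)-Y_0(zr)J_0(zR)\big),\qquad F(z)=\frac{z\,w(z)X(z)}{(z^2-k^2)J_0(zR)}.\]
The terms in $\log z$ cancel, so $X$ is even and entire, with $X(0)=\log(R/r)$. In terms of Hankel functions,
\[X(z)=\frac{\pi}{4i}\Big(H_0^{(2)}(zr)H_0^{(1)}(zR)-H_0^{(1)}(zr)H_0^{(2)}(zR)\Big).\]
Their asymptotic expansions in $\re z\ge0$, together with parity, give
\[X(z)=O\big(\abs z^{-1}e^{\abs{R-r}\abs{\im z}}\big),\qquad\frac1{J_0(zR)}=O\big(\abs z^{1/2}e^{-R\abs{\im z}}\big)\]
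on the circles $\abs zR=\pi(n+\frac14)$, as the integer $n$ tends to infinity. Since $a+\abs{R-r}\le R$, we have $F(z)=O(\abs z^{-3/2})$ on these circles. Hence the residues of $F$ add up to zero.

The points $\pm k$, which coincide if $k=0$, contribute in total
\[\frac{X(k)}{J_0(kR)}=\frac{G_k(R)}{J_0(kR)}J_0(kr)-G_k(r).\]
The Wronskian relation gives $\frac\pi2Y_0(\rho_p)=1/(\rho_pJ_1(\rho_p))$. Therefore each of the points $\pm\lambda_p$ contributes $-\frac12c_pJ_0(\lambda_pr)$.
\end{proof}

\begin{remark}
The expansion holds well beyond the radius $R$. To cover $[a,1]$, one can take $R=(1+a)/2$ instead of the value $R=1$ used in \cite{Av}, which nearly doubles the spacing of the frequencies. This is the familiar gain of Gaussian quadrature, which appears for the roots of Bessel functions in \cite{FO}.
\end{remark}

\subsection{Choice of the window}

We use the square of the Fourier transform of a Kaiser window \cite{KS}. Let $\shc t=\sinh(t)/t$, and for $L\ge1$ define
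\begin{equation}\label{defW}
W(z)=\left(\frac{\shc\big(\frac12\sqrt{L^2-a^2z^2}\big)}{\shc(L/2)}\right)^2,\qquad K=\frac La.
\end{equation}

\begin{lemma}\label{window}
The function $W$ is even and entire, $W(0)=1$, and $W(z)e^{-a\abs{\im z}}$ is bounded. On the real line, $0\le W\le1$ and
\begin{equation}\label{decay}
W(\lambda)\le CL^2e^{-L}\,\frac{K^2}{\lambda^2}\quad\text{for }\abs\lambda\ge K.
\end{equation}
\end{lemma}

\begin{proof}
Since $\shc$ is even and entire, so is $W$. If $\zeta^2=L^2-a^2z^2$, then $(\zeta-iaz)(\zeta+iaz)=L^2$, so $\abs{\re\zeta}\le L+a\abs{\im z}$. The growth bound follows from $\abs{\shc t}\le e^{\abs{\re t}}$. For real $\lambda$ with $\abs\lambda\le K$, we have $0\le W(\lambda)\le1$ because $\shc$ increases on $[0,\infty)$. For $\abs\lambda\ge K$, the square root in \eqref{defW} is imaginary, and
\[0\le\shc(L/2)^2\,W(\lambda)\le\min\left(1,\frac4{a^2\lambda^2-L^2}\right)\le\frac{L^2+4}{a^2\lambda^2}\le\frac{5K^2}{\lambda^2}.\]
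We conclude with $\shc(L/2)^{-2}\le\min(1,CL^2e^{-L})$.
\end{proof}

\section{Thinning of Bessel sums}\label{sec:thin}

\begin{definition}
A \emph{block of width $D$} is a finite sum $B(r)=\sum_pc_pJ_0(\lambda_pr)$ whose weights are real and of one sign, and whose frequencies lie in an interval $[\mu,\mu+D]$ with $\mu\ge D>0$. Its \emph{mass} is $\sum_p\abs{c_p}$. A \emph{thinning} of $B$ is a block of the same sign and mass whose frequencies are among those of $B$.
\end{definition}

\begin{theorem}\label{thinning}
Let $B$ be a block of width $D$ and mass $M$, and let $m\ge1$ be real. There is a thinning $\tilde B$ of $B$ with at most $16m$ terms such that
\begin{equation}\label{thinerror}
\big|B(r)-\tilde B(r)\big|\le C\,\frac Mm\,\min\left(\frac{Dr}{m},\frac{m}{Dr}\right)^{1/4}\quad\text{for all }r>0.
\end{equation}
\end{theorem}

As in \cite{Ma,Si}, we remove a fixed fraction of the terms at a time. What matters here is that \eqref{thinerror} holds on the whole half-line and decays at both ends. We rely on the partial coloring lemma of Lovett and Meka \cite[Theorem 4]{LM}.

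\begin{lemma}\label{coloring}
Let $(v_l)_{l\ge1}$ be vectors of $\R^q$, let $x^0\in[-1,1]^q$, and let $t_l\ge0$ satisfy $\sum_l\exp(-t_l^2/16)\le q/16$. There is a point $x\in[-1,1]^q$, with at least $q/2$ coordinates equal to $\pm1$, such that $\abs{(x-x^0)\cdot v_l}\le t_l\norm{v_l}_2$ for all $l$.
\end{lemma}

The statement in \cite{LM} has finitely many vectors, and coordinates within an arbitrarily small $\delta$ of $\pm1$. The form above follows by compactness of the cube.

\begin{proof}[Proof of Theorem \ref{thinning}]
After rescaling $r$ and changing signs, we may assume that $D=1$, $\mu\ge1$ and $c_p>0$. Below, $\sigma$ stands for either of the numbers $\frac14$ and $\frac34$. The construction does not depend on $\sigma$.

\medskip\noindent\emph{Step 1: removing a fraction of the terms.} Suppose that there are $n\ge16$ terms. More than $n/2$ of them have a weight at most $2M/n$. Sort these by frequency and group them in consecutive pairs. There are at least $n/4-1$ pairs, and the frequency gaps within the pairs add up to at most $1$. Hence the number $q$ of pairs with gap at most $8/n$ satisfies
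\[q\ge\frac n4-1-\frac n8\ge\frac n{16}.\]
Let the $\nu$-th such pair have frequencies $\lambda_\nu^\pm$ and weights $s_\nu(1\pm x_\nu^0)$, where $0<s_\nu\le2M/n$ and $\abs{x_\nu^0}\le1$. Replacing $x^0$ by any $x\in[-1,1]^q$ produces a thinning. It changes the sum $\sum_pc_pe^{i(\lambda_p-\mu)t}$ by $(x-x^0)\cdot v(t)$, where
\[v_\nu(t)=s_\nu\big(e^{i(\lambda^+_\nu-\mu)t}-e^{i(\lambda^-_\nu-\mu)t}\big),\qquad\norm{v(t)}_2\le\frac{16M}{\sqrt n}\min\left(1,\frac{\abs t}n\right).\]
Apply Lemma \ref{coloring} to the vectors $\re v(l)$ and $\im v(l)$, for all integers $l\ge1$, with the threshold $t_l$ defined by $\exp(-t_l^2/16)=2^{-9}(1+l/n)^{-2}$. This is allowed because
\[2\sum_{l\ge1}2^{-9}(1+l/n)^{-2}\le\frac n{256}\le\frac q{16}.\]
At least $n/32$ weights become zero. Since $t_l\le C(1+l/n)^{1/4}$, $v(0)=0$ and $v(-l)=\overline{v(l)}$, we have
\begin{equation}\label{onestep}
\abs{(x-x^0)\cdot v(l)}\le CMn^{-1/2-\sigma}\abs l^\sigma,\qquad l\in\Z.
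\end{equation}

\medskip\noindent\emph{Step 2: iteration and extension to a half-plane.} Repeat Step 1 as long as more than $16m$ terms remain. Let $\tilde c_p$ be the final weights, and put
\[E(z)=\sum_p(c_p-\tilde c_p)e^{i(\lambda_p-\mu)z},\qquad Q=Mm^{-1/2-\sigma}.\]
The successive values of $n$ exceed $16m$, and each is at most $31/32$ times the previous one. Summing \eqref{onestep} gives $\abs{E(l)}\le CQ\abs l^\sigma$ for $l\in\Z$.

Fix a Schwartz function $\kappa$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The frequencies of $E$ lie in $[0,1]$, so Poisson's formula gives
\[E(t)=\sum_{l\in\Z}E(l)\kappa(t-l),\qquad t\in\R.\]
Thus $\abs{E(t)}+\abs{E'(t)}\le CQ(1+\abs t)^\sigma$. As $E(0)=0$, we get $\abs{E(t)}\le CQ\abs t^\sigma$ on $\R$. The function $E(z)/z^\sigma$ is holomorphic in the upper half-plane and continuous on its closure. It tends to $0$ at infinity there, since $E$ is bounded. By the maximum principle,
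\begin{equation}\label{halfplane}
\abs{E(z)}\le CQ\abs z^\sigma,\qquad\im z\ge0.
\end{equation}

\medskip\noindent\emph{Step 3: return to Bessel functions.} For $y>0$,
\[J_0(y)=\frac2\pi\re\int_0^1\frac{e^{iys}\,ds}{\sqrt{1-s^2}}=-\frac2\pi\re\int_1^{1+i\infty}\frac{e^{iys}\,ds}{\sqrt{1-s^2}}.\]
The second formula follows from the first by Cauchy's theorem, because the integral along the imaginary axis is purely imaginary. The weights being real, $B(r)-\tilde B(r)$ is given by the same two formulas with $e^{iys}$ replaced by $e^{i\mu rs}E(rs)$.

If $r\le1$, the first formula and \eqref{halfplane} give $|B(r)-\tilde B(r)|\le CQr^\sigma\le CQr^{\sigma-1/2}$. If $r\ge1$, we use the second. For $s=1+it$ we have $\abs{1-s^2}\ge t\abs s$ and $\abs{e^{i\mu rs}}\le e^{-rt}$, so
\[\big|B(r)-\tilde B(r)\big|\le CQr^\sigma\int_0^\infty e^{-rt}\,\frac{(1+t)^{1/4}}{\sqrt t}\,dt\le CQr^{\sigma-1/2}.\]
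Finally, $Qr^{\sigma-1/2}=(M/m)(r/m)^{\sigma-1/2}$, and the two values of $\sigma$ yield \eqref{thinerror}.
\end{proof}

Theorem \ref{thinning} will be used in two situations.

\begin{corollary}\label{many}
Let $0<\varepsilon\le1$ and $A,D>0$.
\begin{itemize}
\item[(i)] Let $B_0,\dots,B_{n-1}$ be blocks of mass at most $A$, with $B_j$ of width $2^jD$. They can be thinned to at most $16/\varepsilon$ terms each, with a total error at most $CA\varepsilon$ on $(0,\infty)$, whatever the value of $n$.
\item[(ii)] Let $(B_j)_{j\ge0}$ be blocks of any widths, with $B_j$ of mass at most $A4^{-j}$. They can be thinned or deleted so that $B_j$ keeps at most $16A3^{-j}/\varepsilon$ terms, with a total error at most $C\varepsilon$ on $(0,\infty)$. At most $24A/\varepsilon$ terms remain in all.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $m=1/\varepsilon$ and use the bound $\sum_{j\in\Z}\min(2^jy,2^{-j}/y)^{1/4}\le C$, valid for all $y>0$. For (ii), let $m_j=A3^{-j}/\varepsilon$. Thin $B_j$ with this parameter if $m_j\ge1$, and delete it otherwise. In both cases the error is at most $CA4^{-j}/m_j=C\varepsilon(3/4)^j$.
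\end{proof}

\section{Short decompositions of the two kernels}\label{sec:upper}

In this section $a,\varepsilon\in(0,\frac12]$ and $\ell=\log(a/\varepsilon)$. We choose the parameter of the window \eqref{defW} as follows:
\begin{equation}\label{choiceL}
L=1\quad\text{if }\varepsilon\ge a,\qquad L=\ell+2\log(2+\ell)\quad\text{if }\varepsilon<a.
\end{equation}
In the second case, $L\ge1$ and
\begin{equation}\label{smalltail}
L^2e^{-L}\le C\varepsilon/a.
\end{equation}
The window thus only brings the weights down by a factor $\varepsilon/a$, rather than $\varepsilon$. The remaining factor $a$ is gained by thinning.

\subsection{Laplace kernel}

\begin{proposition}\label{laplace}
The function $\log r$ is approximated within $C\varepsilon$ on $[a,1]$ by the following sums.
\begin{itemize}
\item[(i)] If $\varepsilon\ge a$: a sum of length at most $C\Phi(a,\varepsilon)$, with negative weights and frequencies among the $\rho_p$. Moreover, $\sum\abs{\alpha_p}\le C\log(1/a)$, and the frequencies add up to at most $C/(a\varepsilon)$.
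\item[(ii)] If $\varepsilon<a$ and $\frac{1+a}2\le R\le1$: the constant $\log R$, plus a sum with negative weights and frequencies among the $\rho_p/R$, of length at most
\[\frac{R\,\ell}{\pi a}+\frac{C\log(2+\ell)}a.\]
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), let $R=1$. In both cases, Proposition \ref{series} gives
\[\log r=\log R-\sum_{p\ge1}\beta_pW(\lambda_p)J_0(\lambda_pr),\qquad a\le r\le1.\]
The terms with $\lambda_p\in[D,2D)$ form a block of width $D$. By \eqref{octave}, its mass is at most $C\sup_{[D,2D)}W$.

(i) Let $n=\lceil\log_2(\varepsilon/a)\rceil$, so that $1/a\le2^n/\varepsilon<2/a$. Keep the terms with $\lambda_p<1/\varepsilon$, of which there are at most $C/\varepsilon$. Apply Corollary \ref{many}(i) to the blocks with $D=2^j/\varepsilon$, $0\le j<n$. This leaves at most $16n/\varepsilon$ terms. By \eqref{decay}, the block with $D=2^{n+j}/\varepsilon$, $j\ge0$, has mass at most $C4^{-j}$. Corollary \ref{many}(ii) reduces all these blocks to $C/\varepsilon$ terms. The total error is at most $C\varepsilon$, and the length is at most $C(1+n)/\varepsilon$.

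The total mass has not increased, so it is at most $C\log(1/a)$. The frequencies kept add up to at most
\[\frac C{\varepsilon^2}+\frac C\varepsilon\sum_{0\le j<n}\frac{2^j}\varepsilon+\frac C\varepsilon\sum_{j\ge0}3^{-j}\,\frac{2^{n+j}}\varepsilon\le\frac C{a\varepsilon}.\]

(ii) Keep the terms with $\lambda_p<K$. By \eqref{roots}, there are at most $RL/(\pi a)+\frac14$ of them. By \eqref{decay} and \eqref{smalltail}, the block with $D=2^jK$, $j\ge0$, has mass at most $C(\varepsilon/a)4^{-j}$. Corollary \ref{many}(ii) reduces all these blocks to $C/a$ terms, with an error at most $C\varepsilon$.
\end{proof}

\subsection{Helmholtz kernel}

For $k>0$, we center both the window and the blocks at $k$.

\begin{proposition}\label{helmholtz}
For every $k>0$, the function $G_k$ is approximated within $C\varepsilon$ on $[a,1]$ by a Bessel sum with real weights and frequencies, of length at most $C\Phi(a,\varepsilon)$.
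\end{proposition}

\begin{proof}
Choose $R\in[1,2]$ with $J_0(kR)\ne0$, and apply Proposition \ref{series} with
\[w(z)=\frac{W(z-k)+W(z+k)}{1+W(2k)}.\]
For $\lambda\ge0$, Lemma \ref{window} gives $0\le w(\lambda)\le2$ and
\begin{equation}\label{decayk}
w(\lambda)\le CL^2e^{-L}\frac{K^2}{(\lambda-k)^2}\quad\text{if }\abs{\lambda-k}\ge K.
\end{equation}
Let $D_0=1/\varepsilon$ if $\varepsilon\ge a$, and $D_0=K$ otherwise. In \eqref{expansion}, keep the term in $J_0(kr)$ and the terms with $\abs{\lambda_p-k}<D_0$. There are at most $CD_0\le C\Phi(a,\varepsilon)$ of them. We divide the remaining terms into three sequences of blocks, indexed by $j\ge0$.
\begin{itemize}
\item[-] The block $B_j^\pm$ contains those with $\lambda_p\ge k/2$ and $D\le\pm(\lambda_p-k)<2D$, where $D=2^jD_0$. It is a block of width $D$: for $B_j^-$, note that $D\le k/2$ unless it is empty. It has at most $CD$ terms, and $\abs{c_p}\le Cw(\lambda_p)/D$ by \eqref{roots}. Its mass is therefore at most $C\max w(\lambda_p)$, the maximum being taken over the block.
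\item[-] The block $B_j^0$ contains those with $2^{-j-2}k\le\lambda_p<2^{-j-1}k$. Here $\abs{c_p}\le4^{-j}\beta_pw(\lambda_p)$, so by \eqref{octave} its mass is at most $C4^{-j}\max w(\lambda_p)$.
\end{itemize}
If $\varepsilon<a$, then \eqref{decayk} and \eqref{smalltail} show that $B_j^+$, $B_j^-$ and $B_j^0$ have mass at most $C(\varepsilon/a)4^{-j}$. Corollary \ref{many}(ii) reduces the three sequences to $C/a$ terms.

If $\varepsilon\ge a$, let $n=\lceil\log_2(\varepsilon/a)\rceil$. Corollary \ref{many}(i) applies to $(B_j^+)_{j<n}$ and to $(B_j^-)_{j<n}$. The blocks $B_{n+j}^\pm$ and $B_j^0$ have mass at most $C4^{-j}$, so Corollary \ref{many}(ii) applies to them. At most $C(1+n)/\varepsilon$ terms remain. In both cases the error is at most $C\varepsilon$.
\end{proof}

The outgoing kernel $H_0^{(1)}(kr)=J_0(kr)+iY_0(kr)$ needs no further term, since the frequency $k$ is already present.

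\section{Lower bounds}\label{sec:lower}

Throughout this section, $S$ is a sum \eqref{sum} of length $P$, with complex weights and frequencies, which satisfies \eqref{accuracy} for $k=0$. On the unit disk we write
\begin{equation}\label{split}
S=G_0+g_0+g_1,
\end{equation}
where $g_0$ and $g_1$ are the restrictions of $S-G_0$ to $\{\abs{\bs x}<a\}$ and to $\{a\le\abs{\bs x}\le1\}$, extended by zero. Thus $\abs{g_1}\le\varepsilon$, while $g_0$ is only known to be integrable. Recall that $G_0*\Delta\psi=2\pi\psi$ for $\psi\in C_c^\infty(\R^2)$.

\subsection{Moderate accuracy}

\begin{theorem}\label{lowA}
There are absolute constants $c,c_1>0$ such that, whenever $0<10^4a\le\varepsilon\le c_1$,
\[P_0(a,\varepsilon)\ge\frac c\varepsilon\log\frac\varepsilon a.\]
\end{theorem}

We build a matrix of rank at most $P$ which is close to a multiple of the identity. Let $\theta$ be the convolution of the hat function $\max(0,1-\abs t)$ with a fixed smooth even probability density supported in $[-\frac18,\frac18]$. Then $\theta$ is supported in $[-\frac98,\frac98]$, and $\theta''$ is supported within distance $\frac18$ of $\{-1,0,1\}$. The hat function is affine within distance $\frac14$ of each of the points $-\frac12$, $\frac12$, $\frac32$, so
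\begin{equation}\label{pairing}
\int_\R\theta(t)\,\theta''(t-\tfrac12)\,dt=\tfrac12-2\cdot\tfrac12+0=-\tfrac12.
\end{equation}
Let $h\in[\varepsilon,1]$ be a parameter, and put
\[n=\left\lfloor\frac1{3h}\log\frac h{100a}\right\rfloor.\]
Since $\varepsilon\ge10^4a$, we have $\log(h/(100a))\ge\frac12\log(\varepsilon/a)>3h$, and therefore
\begin{equation}\label{sizen}
n\ge\frac{\log(\varepsilon/a)}{12h}.
\end{equation}
For $1\le j\le n$, let $s_j=e^{-1-3jh}$ and
\[\psi_j(\bs x)=\theta\left(\frac1h\log\frac{\abs{\bs x}}{s_j}\right),\qquad\phi_j(\bs x)=\theta\left(\frac1h\log\frac{\abs{\bs x}}{s_j}-\frac12\right).\]
Both functions are supported in a ring $\mathcal R_j=\{-\frac98h\le\log(\abs{\bs x}/s_j)\le\frac{13}8h\}$. These rings are disjoint and lie in the disk of radius $\frac12$. To a locally integrable radial function $g$ we associate the $n\times n$ matrix
\[A(g)_{jl}=\int_{\R^2}(g*\Delta\psi_j)\,\Delta\phi_l\,d\bs x.\]

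\begin{lemma}\label{matrix}
The matrix $A(S)$ has rank at most $P$, and
\[A(S)=-\frac{2\pi^2}h\,I+A(g_1).\]
\end{lemma}

\begin{proof}
By \eqref{rankone}, each term of $S$ contributes a matrix of rank at most one. In the variable $u=\log\abs{\bs x}$, the Laplacian of a radial function is $e^{-2u}\partial_u^2$. Hence $u$ is within $h/8$ of $-1+h\Z$ on the support of $\Delta\psi_j$, and within $h/8$ of $-1+h/2+h\Z$ on the support of $\Delta\phi_l$. All the rings lie in $\{\abs{\bs x}\ge e^{-3-3nh}\}$. For $\bs x$ in one of these supports and $\bs y$ in the other, it follows that
\[1\ge\abs{\bs x-\bs y}\ge\frac h4e^{-3-3nh}\ge\frac{100}{4e^3}\,a\ge a.\]
So $g_0$ does not contribute, and $A(S)=A(G_0)+A(g_1)$. Finally, $A(G_0)_{jl}=2\pi\int\psi_j\Delta\phi_l$. This vanishes for $j\ne l$, and equals $-2\pi^2/h$ for $j=l$ by \eqref{pairing}.
\end{proof}

The next estimate is linear in $n$, with a constant that does not depend on the number of scales. This is what produces the logarithm in Theorem \ref{lowA}.

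\begin{lemma}\label{frobenius}
One has $\displaystyle\sum_{j,l}\abs{A(g_1)_{jl}}^2\le Cn\,\varepsilon^2h^{-4}$.
\end{lemma}

\begin{proof}
The ring $\mathcal R_j$ has area at most $Chs_j^2$, and $\abs{\bs x}/s_j\in[e^{-2},e^2]$ on it. Thus
\[\norm{\psi_j}_1\le Chs_j^2,\qquad\norm{\Delta\psi_j}_1\le Ch^{-1},\qquad\norm{\nabla\Delta\psi_j}_2^2\le Ch^{-5}s_j^{-4}.\]
With $\abs{J_0(t)}\le t^{-1/2}$, the first two bounds give, for $\lambda>0$,
\begin{equation}\label{multiplier}
\lambda\,\big|\hat\psi_j(\lambda)\big|\le\frac{C\lambda}{\sqrt{\lambda s_j}}\min\left(hs_j^2,\frac1{h\lambda^2}\right)\le Ch^{1/2}s_j,
\end{equation}
the middle expression being largest at $\lambda=1/(hs_j)$. The same bounds hold for $\phi_j$.

Fix $j$ and an integer $\nu\ge0$, put $T=2^\nu s_j$, and consider the indices $l$ with $T\le s_l<2T$. The corresponding entries only involve the restriction $g_T$ of $g_1$ to the disk of radius $3e^2T$, and $\norm{g_T}_2\le C\varepsilon T$. Integration by parts gives
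\[A(g_1)_{jl}=-\int_{\mathcal R_l}(g_T*\nabla\psi_j)\cdot\nabla\Delta\phi_l\,d\bs x.\]
Apply the Cauchy--Schwarz inequality on each of the disjoint rings $\mathcal R_l$, and then Plancherel's identity with \eqref{multiplier}. We obtain
\begin{align*}
\sum_{T\le s_l<2T}\abs{A(g_1)_{jl}}^2&\le Ch^{-5}T^{-4}\norm{g_T*\nabla\psi_j}_2^2\\
&\le Ch^{-5}T^{-4}\cdot hs_j^2\cdot\varepsilon^2T^2=C\varepsilon^2h^{-4}4^{-\nu}.
\end{align*}
Summing over $\nu$ and $j$ accounts for all entries with $s_l\ge s_j$. The other entries are treated by exchanging the roles of $\psi_j$ and $\phi_l$, which is possible because $g_1$ is even.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowA}]
By Lemma \ref{matrix}, the matrix $A(g_1)$ acts as multiplication by $2\pi^2/h$ on the null space of $A(S)$, whose dimension is at least $n-P$. Lemma \ref{frobenius} then gives
\[n-P\le C_1\,n\,\varepsilon^2/h^2\]
for an absolute constant $C_1\ge1$. Choose $c_1=(2C_1)^{-1/2}$ and $h=\varepsilon/c_1$, which lies in $[\varepsilon,1]$. Then $P\ge n/2$, and we conclude by \eqref{sizen}.
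\end{proof}

\subsection{High accuracy}

\begin{theorem}\label{lowB}
There are absolute constants $C,c_2>0$ such that, whenever $0<a\le c_2$ and $\ell=\log(a/\varepsilon)\ge1$,
\[P_0(a,\varepsilon)\ge\frac\ell{2\pi a}\left(1-Ca-C\ell^{-1/2}\right).\]
\end{theorem}

We need to know that a band-limited function cannot be large only on a small set. The following lemma is a counterpart on the line, in a slightly weaker form, of the Remez inequality of Tikhonov and Yuditskii \cite{TY}, and we claim no novelty for it. We include a short proof, based on the function used by Pommerenke \cite{Po} to compute the analytic capacity of linear sets.

\begin{lemma}\label{remez}
Let $F$ be the Fourier transform of an integrable function on $\R$ supported in $[-\tau,\tau]$. Let $\eta>0$, and let $s$ be the measure of $\Omega=\{t\in\R:\abs{F(t)}>\eta\}$. Then $\abs F\le\eta e^{\tau s/2}$ on $\R$.
\end{lemma}

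\begin{proof}
Since $\abs F^2$ is real analytic and tends to $0$ at $\pm\infty$, the set $\Omega$ is a finite union of bounded open intervals. We may assume that it is not empty. For $\im z>0$, let
\[\omega(z)=\int_\Omega\frac{dt}{t-z},\qquad\Theta(z)=-\frac s{2\sinh(\omega(z)/2)}.\]
We have $0<\im\omega<\pi$, so $\im\Theta>0$. Moreover $\Theta(z)/z\to1$ at infinity. The Herglotz representation of $\Theta$ then shows that $v=\im\Theta$ satisfies $v(z)\ge\im z$.

The function $\omega$ continues analytically across $\Omega$, where $\im\omega=\pi$. On $\Omega$ we thus have $\Theta=is/(2\cosh(\re\omega/2))$, which is purely imaginary. By Schwarz reflection, the formula $v(\bar z)=v(z)$ extends $v$ to a harmonic function on $U=(\CC\setminus\R)\cup\Omega$, with
\[v\ge\abs{\im z}\ \text{ on }U,\qquad v\le s/2\ \text{ on }\Omega.\]
The function $\log(\abs F/\eta)-\tau v$ is subharmonic on $U$. It is bounded above, because $F(z)e^{-\tau\abs{\im z}}$ is bounded. Its upper limit is at most $0$ at every point of the non-polar set $\R\setminus\Omega$, that is, at every boundary point of $U$ except $\infty$. By the extended maximum principle it is at most $0$ on $U$, and in particular on $\Omega$.
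\end{proof}

The proof of the theorem counts dimensions by means of a trace, in the manner of Landau \cite{La}.

\begin{proof}[Proof of Theorem \ref{lowB}]
We take $c_2\le\frac16$ and put
\[b=a/\sqrt\ell\le a,\qquad R=(1-3a)/2\in[\tfrac14,\tfrac12].\]
Fix a smooth radial function $\chi$ with integral $1$, supported in the unit disk, and let $\chi_b(\bs x)=b^{-2}\chi(\bs x/b)$. Define
\[f=2\pi\chi_b+g_0*\Delta\chi_b,\qquad f_1=g_1*\Delta\chi_b.\]
The function $f$ is smooth, radial and supported in $\{\abs{\bs x}\le a+b\}$. Whatever $g_0$ may be, $\hat f(0)=2\pi$.

Let $H$ be the space of radial $L^2$ functions supported in $\{\abs{\bs x}\le R\}$, and let
\[H_0=\{\varphi\in H:\hat\varphi(\lambda_p)=0\text{ for }1\le p\le P\}.\]
This is a closed subspace of codimension at most $P$. If $\varphi\in H_0$, then $S*\varphi=0$ by \eqref{rankone}, and so $S*(\Delta\chi_b*\varphi)=0$. At a point with $\abs{\bs x}\le R+a+b$, this convolution only involves the values of $S$ in the disk of radius $2R+a+2b\le1$. By \eqref{split}, we get $f*\varphi=-f_1*\varphi$ at all such points. They cover the support of $f*\varphi$, hence
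\begin{equation}\label{compare}
\norm{f*\varphi}_2\le\norm{f_1*\varphi}_2,\qquad\varphi\in H_0.
\end{equation}

For a closed subspace $V\subset H$ with orthonormal basis $(\varphi_j)$, and for $\lambda>0$, put
\[\Lambda_V(\lambda)=\frac\lambda{2\pi}\sum_j\abs{\hat\varphi_j(\lambda)}^2.\]
The sum is the squared norm of the projection onto $V$ of $J_0(\lambda\abs\cdot)$, restricted to the disk of radius $R$. In particular, by the asymptotics of $J_0$ and $J_1$,
\begin{equation}\label{density}
\Lambda_H(\lambda)=\frac{\lambda R^2}2\big(J_0(\lambda R)^2+J_1(\lambda R)^2\big),\qquad\abs{\Lambda_H(\lambda)-\frac R\pi}\le\frac C{1+\lambda}.
\end{equation}
Moreover $\Lambda_H-\Lambda_{H_0}=\Lambda_{H_0^\perp}\ge0$, and Plancherel's identity gives
\begin{equation}\label{trace}
\int_0^\infty(\Lambda_H-\Lambda_{H_0})\,d\lambda=\dim H_0^\perp\le P.
\end{equation}
Now square \eqref{compare} and sum over an orthonormal basis of $H_0$. Since $\Lambda_{H_0}\le C$ and $\lambda^3\abs{\hat\chi(b\lambda)}^2\le Cb^{-3}$, we find
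\begin{equation}\label{HS}
\int_0^\infty|\hat f|^2\Lambda_{H_0}\,d\lambda\le C\int_0^\infty\lambda^4\abs{\hat\chi(b\lambda)}^2\abs{\hat g_1(\lambda)}^2d\lambda\le\frac C{b^3}\norm{g_1}_2^2\le\frac{C\varepsilon^2}{b^3}.
\end{equation}
Let $\Omega_+=\{\lambda>0:|\hat f(\lambda)|>\varepsilon/b\}$. By \eqref{HS}, the integral of $\Lambda_{H_0}$ over $\Omega_+$ is at most $C/b$. By \eqref{trace}, that of $\Lambda_H$ is then at most $P+C/b$. For $\lambda\ge1/b$ and $c_2$ small enough, \eqref{density} gives $\Lambda_H(\lambda)\ge(1-Ca)/(2\pi)>0$. Discarding the interval $(0,1/b)$, we obtain
\begin{equation}\label{upperOmega}
\frac{1-Ca}{2\pi}\abs{\Omega_+}\le P+\frac Cb.
\end{equation}

On the other hand, $\hat f$ is even, and it is the Fourier transform of $x_1\mapsto\int f(x_1,x_2)\,dx_2$. Lemma \ref{remez} applies with $\tau=a+b$, $\eta=\varepsilon/b$ and $s=2\abs{\Omega_+}$. Since $\hat f(0)=2\pi>1$, it yields
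\[\abs{\Omega_+}\ge\frac{\log(b/\varepsilon)}{a+b}=\frac{\ell-\frac12\log\ell}{a(1+\ell^{-1/2})}\ge\frac{\ell-2\sqrt\ell}a.\]
Inserting this and $1/b=\sqrt\ell/a$ in \eqref{upperOmega} completes the proof.
\end{proof}

\section{Estimation of the optimal length}\label{sec:final}

\subsection{Proof of Theorem \ref{main}}

We use the fact that $\Phi(a,\varepsilon)$ changes by a bounded factor when $\varepsilon$ is multiplied by a constant.

\paragraph{Upper bounds.} Apply Propositions \ref{laplace} and \ref{helmholtz} with $\varepsilon/C$ in place of $\varepsilon$, so that the errors are at most $\varepsilon$. Proposition \ref{laplace} with $R=1$ gives the upper bound in (i), with the stated weights and frequencies. With $R=(1+a)/2$ and $\ell\ge1$, it gives
\[P_0(a,\varepsilon)\le\frac{(1+a)\ell}{2\pi a}+\frac{C\log(2+\ell)}a,\]
which implies the upper bound in (ii). Proposition \ref{helmholtz} gives the upper bound in (iii).

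\paragraph{Lower bounds for the Laplace kernel.} Theorem \ref{lowB} is the lower bound in (ii). If $c_0$ is small enough, it also gives the lower bound in (i) when $\ell\ge\ell_0$, for some absolute constant $\ell_0$. Theorem \ref{lowA} gives it when $\varepsilon\ge10^4a$. In the remaining range $e^{-\ell_0}a<\varepsilon<10^4a$, we have $\Phi(a,\varepsilon)\le C/a$. If $10^4c_0\le c_1$, monotonicity in $\varepsilon$ and Theorem \ref{lowA} give
\[P_0(a,\varepsilon)\ge P_0(a,10^4a)\ge c/a.\]

\paragraph{Lower bound for the Helmholtz kernels.} As $k\to0$, the difference $G_k(r)-G_k(1)$ tends to $\log r$ uniformly on $[a,1]$. A constant is a Bessel sum of length one, so $P_k(a,\varepsilon)\ge P_0(a,2\varepsilon)-1$ for small $k$. Since $\Phi(a,\varepsilon)\ge1/c_0$, the lower bound in (iii) follows from (i) after decreasing $c_0$. \qed

\subsection{Consequences and limitations}

\begin{remark}[Size of the compressed operator]
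Let $a\le\varepsilon\le\frac12$. By \cite[Proposition 2]{Av}, the function $J_0(\lambda\abs{\bs x})$ is approximated within $\eta\le\frac12$ on the unit disk by $O(\lambda+\abs{\log\eta})$ plane waves. Applying this to the sum of Proposition \ref{laplace}(i), we represent $\log\abs{\bs x}$ within $C\varepsilon$ on $a\le\abs{\bs x}\le1$ by $O(1/(a\varepsilon))$ plane waves, against $O(\abs{\log\varepsilon}^2/a^2)$ in \cite{Av}. For $N_z$ points evenly spread on a regular curve and fixed $\varepsilon$, the choice $a=1/N_z$ then gives $O(N_z)$ frequencies and $O(N_z)$ close pairs. The corresponding total in \cite{Av} is of order $N_z^{4/3}$ at best. This gain concerns only the size of the representation. The usual nonuniform FFT works on a grid whose size grows like the square of the largest frequency, and we claim no improvement of the running time.
\end{remark}

\begin{remark}[Comparison with three dimensions]
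It is reported in \cite{Av} that Bessel decompositions are longer than the cardinal sine decompositions of \cite{AA}. For optimal decompositions at fixed accuracy, the order is reversed as $a\to0$. Indeed, suppose that $\sum_{p=1}^P\alpha_p\sinc(\lambda_pr)$ approximates $1/r$ on $[a,1]$ with relative error at most $\frac12$. Then the odd function $T(r)=r\sum_p\alpha_p\sinc(\lambda_pr)$ is within $\frac12$ of $1$ on $[a,1]$. With $n=\lfloor1/(2a)\rfloor$, the $n\times n$ matrix $T_{jl}=T(2a(j-l+\frac12))$ has rank at most $2P$ and entries bounded by $\frac32$. Its trace norm is thus at most $\frac32n\sqrt{2P}$. By Hilbert's inequality, the matrix with entries $1/(j-l+\frac12)$ has norm at most $\pi$. Therefore
\[c\,n\log n\le\re\sum_{j,l}\frac{T_{jl}}{j-l+\frac12}\le\frac{3\pi}2\,n\sqrt{2P}.\]
So $P\ge c\log^2(1/a)$ for small $a$, whereas $O(\log(1/a))$ terms suffice in the plane. This computation is the standard lower bound for the approximate rank of the triangular matrix; see \cite{ALSV,KMR}.
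\end{remark}

\begin{remark}[What is not determined]
In the range $\varepsilon\ge a$, Theorem \ref{main} gives the order of $P_0(a,\varepsilon)$ but no asymptotic constant. The constants in Theorem \ref{thinning} have not been optimized, and we have not tested the construction numerically. Part (iii) is sharp for the supremum over $k$; we do not claim that it is sharp for each wavenumber. All estimates concern the kernel itself and not its derivatives.
\end{remark}

\end{document}
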